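\documentclass[]{article}
\usepackage[letterpaper,margin=27mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\spec}{sp}

\title{A short proof of convergence for polygon approximations of the limit set of banded Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the limit set $\Lambda(b)$ of the eigenvalues of non-triangular banded Toeplitz matrices with symbol $b$. Bucht and Christiansen approximate $\Lambda(b)$ by intersecting filled polygons inscribed in the curves $b(\rho\mathbb{T})$, with $\rho$ sampled from a suitable compact interval. Their main theorem says that the intersection tends to $\Lambda(b)$ in the Hausdorff metric as the radii and the vertices are sampled more finely. We give a short proof of this theorem, with no genericity assumption and no relation between the two mesh sizes. One inclusion holds because the invertible operators form an open set. For the other, we show that the polygons have ``roots'' close to those of $b(z)-\lambda$, and then use the maximum modulus principle and the connectedness of a disc. The argument avoids an interchange of neighborhoods and intersections that leaves a gap in the original proof. It also yields the convergence of the approximating superset.
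\end{abstract}

\section{Introduction}

Let $a$ be a continuous function on the unit circle $\mathbb{T}$, with Fourier coefficients $a_k$. It is the \textit{symbol} of the Toeplitz matrices and of the Toeplitz operator
\begin{equation*}
T_n(a) := (a_{j-k})_{j,k=0}^{n-1}, \qquad T(a) := (a_{j-k})_{j,k=0}^{\infty}.
\end{equation*}
The latter acts on $l^2(\mathbb{N})$ with norm $\norm{a}_\infty$. By a theorem of Gohberg \cite{gohberg}, see also \cite{bs}, its spectrum is
\begin{equation}
\spec T(a) = a(\mathbb{T}) \cup \{\lambda \notin a(\mathbb{T}) : \wind(a-\lambda) \neq 0\},
\label{gohberg_eq}
\end{equation}
where $\wind$ is the winding number about the origin.

Throughout, we fix a Laurent polynomial
\begin{equation*}
b(z) = \sum_{k=-r}^{s} \beta_k z^k, \qquad r, s \geq 1, \quad \beta_{-r}\beta_s \neq 0,
\end{equation*}
so that the matrices $T_n(b)$ are banded and, for large $n$, not triangular. For $\rho > 0$ and $t \in \mathbb{T}$, put $b_\rho(t) := b(\rho t)$. We factor
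\begin{equation}
b(z) - \lambda = \beta_s z^{-r} \prod_{j=1}^{r+s} \bigl(z - z_j(\lambda)\bigr), \qquad 0 < \abs{z_1(\lambda)} \leq \ldots \leq \abs{z_{r+s}(\lambda)}.
\label{factorization}
\end{equation}
On a circle $\abs{z} = \rho$ free of roots, the winding number of such a product is the number of roots inside the circle minus $r$. So \eqref{gohberg_eq} gives
\begin{equation}
\lambda \notin \spec T(b_\rho) \iff \abs{z_r(\lambda)} < \rho < \abs{z_{r+1}(\lambda)},
\label{root_test}
\end{equation}
and therefore
\begin{equation*}
\Lambda(b) := \bigl\{\lambda \in \mathbb{C} : \abs{z_r(\lambda)} = \abs{z_{r+1}(\lambda)}\bigr\} = \bigcap_{\rho > 0} \spec T(b_\rho).
\end{equation*}
This compact set is called the \textit{limit set}, since Schmidt and Spitzer \cite{ss} proved that $\spec T_n(b)$ converges to it. They also showed that it is made up of finitely many analytic arcs, see \cite[Chapter 11]{bg} and \cite[Proposition 3.3]{dk}. From this description we use only that
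\begin{equation}
\Lambda(b) \text{ is non-empty and has neither interior points nor isolated points.}
\label{classical}
\end{equation}

\subsection{Previous work on the polygon approximation}

Bucht and Christiansen \cite{bc} turned the intersection formula for $\Lambda(b)$ into an algorithm. They keep finitely many radii $\rho_j$, replace each curve $b_{\rho_j}$ by an inscribed polygon $b_{\rho_j}^D$, and compute $\bigcap_j \spec T(b_{\rho_j}^D)$. Their main result, \cite[Theorem 2.7]{bc}, is that this set converges to $\Lambda(b)$. It appears below as Theorem \ref{main_theorem}.

The only earlier argument that we know of is the one in \cite{bc}. It first treats the exact spectra, using the spectral continuity theorem of Hwang and Lee \cite{hl}. It then bounds the Hausdorff distance from $\spec T(b_\rho^D)$ to $\spec T(b_\rho)$ by a geometric case analysis along each edge. Finally, it passes from single spectra to their intersection by means of the identity $(\bigcap_j X_j)_\epsilon = \bigcap_j (X_j)_\epsilon$, where $(X)_\epsilon$ denotes the closed $\epsilon$-neighborhood of $X$. In general only the inclusion $\subset$ is true, and closeness of the single spectra does not imply closeness of the intersections.

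\begin{example}
For $b(z) = z + z^{-1}$, the set $\spec T(b_\rho)$ is a filled ellipse with semi-axes $\rho + \rho^{-1}$ and $\abs{\rho - \rho^{-1}}$. Given $\eta > 0$, let the sampled radii include $1$ and some $\rho$ with $0 < \abs{\rho - \rho^{-1}} < \eta$. The spectra intersect in $\spec T(b_1) = [-2,2] = \Lambda(b)$. But if $b_1$ alone is replaced by $b_1 + i\eta$, the intersection is empty.
\end{example}

A proof must therefore explain why the polygons do not erase parts of $\Lambda(b)$. Our explanation is that the interpolation error has a small Lipschitz constant, so that a version of \eqref{root_test} remains true for the polygons. With this at hand we need no spectral continuity theorem, no intermediate result for the exact spectra, and no estimate of the distance between single spectra.

The tools are classical. Proposition \ref{upper_prop} is the usual argument for upper semicontinuity of the spectrum, and the fixed point in Lemma \ref{root_lemma} comes from the usual proof of the inverse function theorem. The maximum principle is applied to a quotient of two roots by Duits and Kuijlaars \cite[Proposition 3.4]{dk}, to show that the roots change order across an arc of $\Lambda(b)$. Locating a limit set through a change of the dominant branch is also the theme of the Beraha--Kahane--Weiss theorem, see Sokal \cite{sokal}.

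\subsection{Outline}

Section \ref{proof_section} contains the proof of the convergence theorem and, as a corollary, the corresponding result for the approximating superset. For completeness, Section \ref{classical_section} recalls why \eqref{classical} holds. We close with a brief summary in Section \ref{conclusion_section}. No result of \cite{bc} is used.

\section{An approach through perturbed roots}
\label{proof_section}

We first describe the construction of \cite{bc}. Fix any interval $J = [\rho_l, \rho_h] \subset (0, \infty)$ with
\begin{equation}
\Lambda(b) = \bigcap_{\rho \in J} \spec T(b_\rho).
\label{admissible}
\end{equation}
Such intervals exist: by \eqref{root_test}, it is enough that $J$ contains $1$ and all $\abs{z_j(\lambda)}$ with $\lambda$ in the compact set $\spec T(b_1)$. Take partitions
\begin{equation*}
\rho_l = \rho_0 < \ldots < \rho_n = \rho_h, \qquad 0 = v_0 < \ldots < v_m = 2\pi,
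\end{equation*}
with steps at most $\Delta_\rho$ and $\Delta_v$, respectively. For every $\rho > 0$, let $v \mapsto b_\rho^D(e^{iv})$ be the function that equals $b(\rho e^{iv})$ at the points $v_j$ and is affine between them. The \textit{approximating polygon} is
\begin{equation*}
\Lambda^D := \bigcap_{j=0}^{n} \spec T(b_{\rho_j}^D).
\end{equation*}
All constants below, and all thresholds implied by ``small $\Delta_v$'', are independent of the partitions.

It is useful to view the interpolation errors for all radii as one continuous function on $\mathbb{C} \setminus \{0\}$,
\begin{equation*}
E(\rho t) := b_\rho^D(t) - b(\rho t), \qquad \rho > 0, \; t \in \mathbb{T}.
\end{equation*}

\begin{lemma}
On any compact annulus $A \subset \mathbb{C} \setminus \{0\}$ centered at $0$, both $\max_A \abs{E}$ and the Lipschitz constant of $E$ are $O(\Delta_v)$.
\label{error_lemma}
\end{lemma}
\begin{proof}
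Let $f(\rho, v) := b(\rho e^{iv})$. For $v \in [v_j, v_{j+1}]$, each of $E$, $\partial_\rho E$, $\partial_v E$ equals a weighted average of $g(\rho, \cdot)$ over $[v_j, v_{j+1}]$ minus $g(\rho, v)$, where $g = f$, $\partial_\rho f$, $\partial_v f$, respectively. As $f$ is smooth, all three are $O(\Delta_v)$. The Lipschitz bound follows because any $z, z' \in A$ are joined in $A$ by a circular arc and a radial segment of total length at most $3\abs{z - z'}$.
\end{proof}

We begin with the easy half of the theorem: $\Lambda^D$ has no points far from $\Lambda(b)$, even if the polygons are slightly enlarged.

\begin{prop}
For every $\epsilon > 0$ there is a $\delta > 0$ such that
\begin{equation*}
\bigcap_{j=0}^{n} \bigl(\spec T(b_{\rho_j}^D)\bigr)_\delta \subset (\Lambda(b))_\epsilon \qquad \text{whenever } \Delta_\rho, \Delta_v \leq \delta.
\end{equation*}
\label{upper_prop}
\end{prop}
\begin{proof}
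If not, then for each $\delta = 1/k$ there are partitions and a point $\lambda_k$ violating the inclusion. The $\lambda_k$ are bounded, so along a subsequence $\lambda_k \to \lambda \notin \Lambda(b)$. By \eqref{admissible}, $T(b_\rho) - \lambda I$ is invertible for some $\rho \in J$. For the $k$th partitions, choose a sampled radius $\sigma_k$ within $1/k$ of $\rho$, and $\mu_k \in \spec T(b_{\sigma_k}^D)$ within $1/k$ of $\lambda_k$. By Lemma \ref{error_lemma}, the non-invertible operators $T(b_{\sigma_k}^D) - \mu_k I$ tend in norm to $T(b_\rho) - \lambda I$. This is impossible, since the invertible operators form an open set.
\end{proof}

For the other half we work locally. Call $\lambda_0$ \textit{regular} if the roots of $b(z) - \lambda_0$ are simple. This excludes only the finitely many critical values of $b$. Near a regular point, the roots can be listed as holomorphic functions $\zeta_1(\lambda), \ldots, \zeta_{r+s}(\lambda)$ with pairwise distinct values, no longer ordered by modulus. We call a closed disc $V$ centered at $\lambda_0$ a \textit{regular disc} if this holds on a neighborhood of the concentric closed disc $V'$ of twice the radius.

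The next lemma is the substitute for \eqref{root_test}. Its proof uses Rouch\'e's theorem for curves: if $f, g$ are continuous on $\mathbb{T}$ and $\abs{g - f} < \abs{f}$, then $g$ has no zeros and $\wind g = \wind f$.

\begin{lemma}
Let $V$ be a regular disc. For small $\Delta_v$ there are continuous functions $w_1, \ldots, w_{r+s}$ on $V$, with $\max_V \abs{w_j - \zeta_j} = O(\Delta_v)$, that have the following property. If $\lambda \in V$, $\rho \in J$ and $\lambda \notin \spec T(b_\rho^D)$, then $r$ of the points $w_j(\lambda)$ lie in $\abs{z} < \rho$ and the other $s$ lie in $\abs{z} > \rho$.
\label{root_lemma}
\end{lemma}
\begin{proof}
Let $A$ be an annulus as in Lemma \ref{error_lemma} that contains the sets $\zeta_j(V')$ and the circles $\rho\mathbb{T}$, $\rho \in J$. Each $\zeta_j$ is Lipschitz on $V'$. So for small $\Delta_v$ and all $\lambda \in V$, the map
\begin{equation*}
z \mapsto \zeta_j\bigl(\lambda - E(z)\bigr)
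\end{equation*}
sends $A$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $w_j = w_j(\lambda)$ depends continuously on $\lambda$ and satisfies
\begin{equation*}
w_j = \zeta_j(\lambda) + O(\Delta_v), \qquad b(w_j) + E(w_j) = \lambda.
\end{equation*}
Here and below, the estimates are uniform in $\lambda \in V$. Now put
\begin{equation*}
p(z) := \beta_s z^{-r} \prod_{j=1}^{r+s} (z - w_j), \qquad h := b + E - \lambda - p.
\end{equation*}
By \eqref{factorization}, the Laurent polynomial $b - \lambda - p$ has coefficients of size $O(\Delta_v)$. Together with Lemma \ref{error_lemma}, this shows that $h$ has Lipschitz constant $O(\Delta_v)$ on $A$. Also, $h$ vanishes at every $w_j$. On the other hand, the mutual distances of the $w_j$ are bounded below, and hence so are all factors $\abs{z - w_j}$ but the smallest. Thus there are constants $C, c > 0$ with
\begin{equation*}
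\abs{h(z)} \leq C\Delta_v \min_j \abs{z - w_j}, \qquad \abs{p(z)} \geq c \min_j \abs{z - w_j}, \qquad z \in A.
\end{equation*}
For small $\Delta_v$ we get $\abs{h} \leq \abs{p}/2$ on $A$.

If $\lambda \notin \spec T(b_\rho^D)$, then by \eqref{gohberg_eq} the function $p + h$ has no zeros and winding number $0$ on $\abs{z} = \rho$. Since every zero of $p$ is a zero of $h$, no $w_j$ lies on this circle. By Rouch\'e's theorem $p$ also has winding number $0$ there, so exactly $r$ of the $w_j$ lie inside.
\end{proof}

We can now find a point that none of the polygons removes.

\begin{prop}
Let $V$ be a regular disc with center $\lambda_0 \in \Lambda(b)$. For small $\Delta_v$, there is a point of $V$ that belongs to $\spec T(b_\rho^D)$ for every $\rho \in J$.
\label{lower_prop}
\end{prop}
\begin{proof}
Let $S \subset \{1, \ldots, r+s\}$ have $r$ elements. We claim that
\begin{equation}
\abs{\zeta_j(\lambda)} > \abs{\zeta_k(\lambda)} \quad \text{for some } \lambda \in V, \; j \in S, \; k \notin S.
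\label{order_changes}
\end{equation}
Otherwise $\abs{\zeta_j} \leq \abs{z_r} \leq \abs{z_{r+1}} \leq \abs{\zeta_k}$ on $V$ for all $j \in S$ and $k \notin S$. As $\lambda_0 \in \Lambda(b)$, for one such pair the function $\abs{\zeta_j/\zeta_k} \leq 1$ takes the value $1$ at $\lambda_0$. By the maximum modulus principle it equals $1$ on all of $V$. But then $V \subset \Lambda(b)$, contrary to \eqref{classical}.

There are finitely many $S$, so for small $\Delta_v$ all the strict inequalities \eqref{order_changes} remain true with the functions $w_j$ of Lemma \ref{root_lemma} in place of the $\zeta_j$. Hence none of the sets
\begin{equation*}
V_S := \Bigl\{\lambda \in V : \max_{j \in S} \abs{w_j(\lambda)} < \min_{k \notin S} \abs{w_k(\lambda)}\Bigr\}
\end{equation*}
is all of $V$. They are pairwise disjoint and open in the connected set $V$, so they do not cover it. By Lemma \ref{root_lemma}, an uncovered point lies in $\spec T(b_\rho^D)$ for every $\rho \in J$.
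\end{proof}

The two propositions give the theorem stated in \cite[Theorem 2.7]{bc}. We write
\begin{equation*}
d_H(X, Y) := \inf\{\epsilon > 0 : X \subset (Y)_\epsilon, \; Y \subset (X)_\epsilon\}
\end{equation*}
for the Hausdorff distance.

\begin{theorem}
Let $b$ be a Laurent polynomial with $r, s \geq 1$ as above, and let $[\rho_l, \rho_h]$ satisfy \eqref{admissible}. Then $\Lambda^D$ is non-empty for small $\Delta_v$, and
\begin{equation*}
\lim_{\Delta_\rho, \Delta_v \to 0} \; \sup \; d_H\Biggl(\,\bigcap_{j=0}^{n} \spec T(b_{\rho_j}^D), \Lambda(b)\Biggr) = 0,
\end{equation*}
where the supremum is over all partitions of $[\rho_l, \rho_h]$ and $[0, 2\pi]$ with steps at most $\Delta_\rho$ and $\Delta_v$.
\label{main_theorem}
\end{theorem}
\begin{proof}
Let $\epsilon > 0$. Proposition \ref{upper_prop} gives $\Lambda^D \subset (\Lambda(b))_\epsilon$ for small $\Delta_\rho$ and $\Delta_v$. By \eqref{classical}, the regular points are dense in the non-empty compact set $\Lambda(b)$. So we can choose finitely many regular discs of radius at most $\epsilon/2$, centered on $\Lambda(b)$, such that every point of $\Lambda(b)$ is within $\epsilon/2$ of a center. For small $\Delta_v$ each of these discs meets $\Lambda^D$, by Proposition \ref{lower_prop}. Hence $\Lambda^D \neq \emptyset$ and $\Lambda(b) \subset (\Lambda^D)_\epsilon$.
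\end{proof}

The result on the \textit{approximating superset}, \cite[Corollary 2.10]{bc}, needs only the easy half. The constants chosen there satisfy the hypothesis below.

\begin{corollary}
In the setting of Theorem \ref{main_theorem}, let $(C_\rho)_{\rho \in J}$ be a bounded family with $C_\rho \geq \frac18 \max_v \abs{\partial_v^2 b(\rho e^{iv})}$. Then
\begin{equation*}
\bigcap_{j=0}^{n} \bigl(\spec T(b_{\rho_j}^D)\bigr)_{C_{\rho_j}\Delta_v^2}
\end{equation*}
contains $\Lambda(b)$, and tends to $\Lambda(b)$ in the Hausdorff metric as $\Delta_\rho, \Delta_v \to 0$, uniformly over the partitions.
\end{corollary}
\begin{proof}
The error bound for linear interpolation gives $\norm{b_\rho - b_\rho^D}_\infty \leq C_\rho \Delta_v^2$. So if $\lambda$ is farther than $C_\rho\Delta_v^2$ from $\spec T(b_\rho^D)$, then $\abs{b_\rho - b_\rho^D} < \abs{b_\rho^D - \lambda}$ on $\mathbb{T}$. Rouch\'e's theorem and \eqref{gohberg_eq} give $\lambda \notin \spec T(b_\rho)$, and thus $\lambda \notin \Lambda(b)$. This proves the inclusion, and the convergence then follows from Proposition \ref{upper_prop}.
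\end{proof}

\section{Classical properties of the limit set}
\label{classical_section}

The facts in \eqref{classical} go back to \cite{ss} and do not involve the polygons. We recall the standard arguments, so that the reader need not go through the full structure theory of $\Lambda(b)$.

\begin{proof}[Proof of \eqref{classical}]
Let $d := \gcd\{k : \beta_k \neq 0\}$ and write $b(z) = \tilde b(z^d)$. The roots of $b - \lambda$ are the $d$th roots of those of $\tilde b - \lambda$, so $\Lambda(b) = \Lambda(\tilde b)$ and we may assume $d = 1$. If $\Lambda(b)$ has interior points, it contains a regular disc. This disc is covered by the finitely many closed sets $\{\abs{\zeta_j} = \abs{\zeta_{j'}}\}$, $j \neq j'$, so one of them has interior points. Then $\zeta_{j'} = \omega \zeta_j$ for a constant $\omega \neq 1$. Hence $b(\omega z) = b(z)$ on an open set, and therefore identically. So $\omega^k = 1$ whenever $\beta_k \neq 0$, which contradicts $d = 1$.

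Next, consider the continuous function $\varphi := \abs{z_r}/\abs{z_{r+1}} : \mathbb{C} \to (0, 1]$. It equals $1$ exactly on $\Lambda(b)$, and it tends to $0$ at infinity by \eqref{root_test}. Near a regular point outside $\Lambda(b)$ we have $\varphi = \max_{j \in S,\, k \notin S} \abs{\zeta_j/\zeta_k}$ for a fixed set $S$, so $\varphi$ is subharmonic there. A continuous function that is subharmonic off a finite set is subharmonic \cite[Theorem 3.6.1]{ransford}. Hence $\varphi$ is subharmonic on every open set that contains only finitely many points of $\Lambda(b)$. The maximum principle now rules out both $\Lambda(b) = \emptyset$ and an isolated point of $\Lambda(b)$.
\end{proof}

\section{Conclusion}
\label{conclusion_section}

The approximating polygon and the approximating superset of Bucht and Christiansen converge to $\Lambda(b)$, as stated in \cite{bc}. The polygons cannot erase a piece of $\Lambda(b)$, because the set of the $r$ smallest roots changes across it, and this change survives the interpolation.

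Our argument gives no rate of convergence. In particular, it does not establish the error bound in \cite[Remark 2.9]{bc}, which is derived there from the same interchange of neighborhoods and intersections.

\end{document}
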